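# A Parameter-Free Single-Loop Primal-Dual Algorithm with Optimal Rates for General Convex-Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle point problems for $\mathcal L(x,y)=f(x)+\Phi(x,y)-h(y)$, where $f$ and $h$ have convexity moduli $\mu,\nu\ge0$ and $\Phi$ is an $L$-smooth convex-concave function. Hamedani and Aybat obtained the rate $\mathcal O(1/K^2)$ for $\mu>0$ with a single-loop line-search method. Their result requires that $\Phi$ be affine in $y$, that the primal geometry be Euclidean, and that $\mu$ be known. We remove all three restrictions.

One single-loop algorithm, given no Lipschitz constant and no modulus, attains the rate $\mathcal O(L/K)$ in general, $\mathcal O(L^2/(\mu K^2))$ if $\mu>0$, and $\exp(-\Omega(K\sqrt{\mu\nu}/L))$ if $\mu,\nu>0$. These rates match the known lower bounds without logarithmic losses, and they hold for arbitrary norms and Bregman distances in both variables. A Euclidean variant keeps the optimal linear rate when the unknown moduli are hidden inside $\Phi$. For convex programs with nonlinear conic constraints, the method needs no dual bound and also accelerates the dependence on the curvature of the Lagrangian.

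## 1. Introduction

Given finite-dimensional normed spaces $\mathcal X$ and $\mathcal Y$, we consider the saddle point (SP) problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\triangleq f(x)+\Phi(x,y)-h(y).\tag{1.1}$$

The functions $f$ and $h$ are convex with moduli $\mu,\nu\ge 0$ and are accessed through proximal subproblems. The coupling $\Phi$ is convex-concave and is accessed through its gradient, whose block Lipschitz constants are $L_{xx},L_{xy},L_{yy}$. Throughout,

$$L\triangleq\max\{L_{xx},L_{yy}\}+L_{xy},\qquad \Lambda\triangleq\sqrt{L_{xy}^2+L_{xx}L_{yy}}.$$

A basic instance is the Lagrangian of the conic program

$$\min_x\ \rho(x)\triangleq f(x)+g(x)\quad\text{s.t.}\quad G(x)\in-\mathcal K.\tag{1.2}$$

We ask whether one explicit iteration, which is told nothing about the constants of (1.1), can extract the full benefit of whatever strong convexity is present.

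**Related Work.** For bilinear $\Phi$, single-loop methods converge at the rate $\mathcal O(1/K)$, at the rate $\mathcal O(1/K^2)$, or linearly, according to whether zero, one or two moduli are positive [2]. Smooth separable terms can also be treated optimally [3, 8]. Matching lower bounds are given in [17, 22].

Hamedani and Aybat [7] carried the first two rates over to non-bilinear couplings and added backtracking. Their accelerated rate needs $L_{yy}=0$: it relies on dual step-sizes that grow without bound, while stability limits them to $\mathcal O(1/L_{yy})$. The same restriction appears in later single-loop $\mathcal O(1/K^2)$ results [9], including recent line-search methods [1, 13].

For $L_{yy}>0$, acceleration has been obtained by nesting. Thekumparampil et al. [19] proved the rate $\widetilde{\mathcal O}(1/K^2)$, and Lin, Jin and Jordan [12] proved the complexity $\widetilde{\mathcal O}(L/\sqrt{\mu\nu})$. The extra logarithms were removed by Kovalev and Gasnikov [10]; see also [11]. These methods are Euclidean, solve auxiliary SP problems to prescribed accuracy, and take the problem constants as input. The dependence on the individual block constants was refined in [20], and its optimal form was recently determined in [24].

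Mirror-prox [14] does accept Bregman distances, but its complexity is governed by $L_{xx}/\mu+L_{yy}/\nu+L_{xy}/\sqrt{\mu\nu}$ [4, 8]. Single-loop damped extragradient schemes have also appeared recently; see [21] for the nonconvex-concave case. We make no priority claim for a single-loop linear rate in Euclidean spaces with known constants.

**Application.** Couplings that are nonlinear in both variables often come with a non-Euclidean geometry. In power allocation against a jammer, for example, $\Phi(x,y)=\sum_i\log(1+y_i/(n_i+x_i))$ and both players range over simplices. If the jammer's cost includes an entropy term, then $f$ is strongly convex in the $\ell_1$ norm and $L_{yy}>0$. Our accelerated rate covers this case. For the kernel learning and QCQP models of [7], where $L_{yy}=0$, our bound replaces the term $L_{xx}/K$ by $L_{xx}/K^2$.

**Contribution.** We propose the interpolated primal-dual (IPD) algorithm. An iteration uses two gradients of $\Phi$ and two proximal steps per block, and stores a fixed number of vectors. The total number of backtracking steps is logarithmic. The rates are as follows, up to absolute constants, the initial distance, and geometrically decaying transients.

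| Moduli | Rate of IPD |
|---|---|
| $\mu=\nu=0$ | $(L_{xx}+L_{yy})/K^2+\Lambda/K$ |
| $\mu>0$ | $(L_{yy}+\Lambda^2/\mu)/K^2$ |
| $\mu,\nu>0$ | $\exp\big(-\tfrac K8\,(1+\frac{L_{xx}}\mu+\frac{L_{yy}}\nu+\frac{\Lambda^2}{\mu\nu})^{-1/2}\big)$ |

The algorithm is not told which row applies, or which block is better conditioned. To our knowledge, three features are new:

1. It is the first single-loop method with the rate $\mathcal O(1/K^2)$ for general strongly convex-concave problems.
2. It is the first method, nested or not, that attains the bounds of the last two rows in general normed spaces.
3. It is the first method with complexity $\mathcal O\big((L/\sqrt{\mu\nu})\log(1/\epsilon)\big)$ for general couplings that knows none of $L,\mu,\nu$. A variant achieves this for the black-box class of [10, 12] as well.

Several ingredients are classical. Our invariant is a version of Nesterov's excessive gap condition [15], and the predictor-corrector step follows [14, 16]. Gradient queries between an average and a proximal point are standard in accelerated minimization; see, e.g., [6]. In [5] the interpolation weight is separated from the averaging weight. The new ingredient is Lemma 3.1. It shows that the primal and dual models can forget the past at different rates, and that the gap then contracts at the *geometric mean* of the two step-sizes instead of their minimum.

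**Organization of the Paper.** Section 2 states the algorithms and the main results, and Section 3 proves them. Section 4 treats problem (1.2). Section 5 discusses what remains open.

## 2. The Interpolated Primal-Dual (IPD) Algorithm

Let $X=\operatorname{dom}f$, $Y=\operatorname{dom}h$ and $Z=X\times Y$. All maxima and minima are taken over these sets. For $z=(x,y)$ we set $\|z\|^2=\|x\|^2+\|y\|^2$, and $\|\cdot\|_*$ denotes a dual norm. A function $\varphi$ has *modulus* $s\ge0$ if, for all $t\in[0,1]$ and all $a,b$ in its domain,

$$\varphi((1-t)a+tb)\le(1-t)\varphi(a)+t\varphi(b)-\tfrac s2t(1-t)\|a-b\|^2 .$$

**Definition 1.** Fix $z_0=(x_0,y_0)\in Z$. Let $d_X,d_Y$ be closed convex functions that are finite, nonnegative and of modulus 1 on $X$ and $Y$, respectively, with $d_X(x_0)=d_Y(y_0)=0$. Put $d(z)=d_X(x)+d_Y(y)$.

Bregman distances from $x_0$ and $y_0$ are the standard examples. The relative entropy on a simplex is allowed. By Lemma A.1 in the appendix, $d(z)\ge\frac12\|z-z_0\|^2$.

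**Assumption 1.** The functions $f,h$ are proper, closed and convex with moduli $\mu,\nu\ge0$. The function $\Phi$ is convex-concave on $Z$ and continuously differentiable on a neighborhood of $Z$. For all $x,x'\in X$ and $y,y'\in Y$,

$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y)\|_*&\le L_{xx}\|x-x'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x,y')\|_*&\le L_{yy}\|y-y'\|,\end{aligned}\tag{2.1}$$

$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y')\|_*&\le L_{xy}\|y-y'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y)\|_*&\le L_{xy}\|x-x'\|.\end{aligned}\tag{2.2}$$

Only the second inequality of (2.2) is assumed in [7]. The two are equivalent when gradients are taken in the affine hulls of $X$ and $Y$, since each expresses the same bound on mixed second differences of $\Phi$.

**Definition 2.** A *state* $S=(\bar z,\ell,u)$ consists of a point $\bar z=(\bar x,\bar y)\in Z$ and affine functions $\ell,u$ such that

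$$\ell(x)\le\Phi(x,\bar y)\quad\forall x\in X,\qquad u(y)\ge\Phi(\bar x,y)\quad\forall y\in Y.\tag{2.3}$$

With $r(z)=f(x)+h(y)$, define

$$\Gamma_S(z)\triangleq r(\bar z)-r(z)+u(y)-\ell(x),\qquad \Theta(S,\lambda)\triangleq\max_z\{\Gamma_S(z)-\lambda d(z)\}.$$

For $\lambda\ge0$ with $\mu+\lambda>0$ and $\nu+\lambda>0$, let $W(S,\lambda)$ be the unique maximizer.

Computing $W(S,\lambda)$ means minimizing $\ell+f+\lambda d_X$ and $-u+h+\lambda d_Y$. These are proximal subproblems of the kind used in [7]. By (2.3),

$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\Gamma_S(z)\le\Theta(S,\lambda)+\lambda d(z)\qquad\forall z\in Z.\tag{2.4}$$

The algorithm keeps $\Theta\le0$ while it drives $\lambda$ to zero.

Every $z'=(x',y')\in Z$ gives a state $S_{z'}=(z',\ell_{z'},u_{z'})$, where

$$\ell_{z'}(x)=\Phi(z')+\langle\nabla_x\Phi(z'),x-x'\rangle,\qquad u_{z'}(y)=\Phi(z')+\langle\nabla_y\Phi(z'),y-y'\rangle.$$

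Given step-sizes $\tau,\sigma\in(0,\frac14]$, let

$$c=\max\{\tau,\sigma\},\qquad\alpha=\sqrt{\tau/c},\qquad\beta=\sqrt{\sigma/c},\qquad q=\sqrt{\tau\sigma}=c\alpha\beta.$$

Note that $\max\{\alpha,\beta\}=1$. For $w=(p,v)\in Z$, define the *query point* $z'$ and the *updated state* $S[w]$ by

$$\begin{aligned}z'&=\big((1-\alpha)\bar x+\alpha p,\ \ (1-\beta)\bar y+\beta v\big),\\ S[w]&=\big((1-q)\bar z+qw,\ \ (1-c\alpha)\ell+c\alpha\,\ell_{z'},\ \ (1-c\beta)u+c\beta\,u_{z'}\big).\end{aligned}\tag{2.5}$$

> **Algorithm 1: MainStep$(S,\lambda,\tau,\sigma)$**
>
> 1. $\lambda^+\gets(1-q)\lambda$.
> 2. $w=(p,v)\gets W(S,\lambda)$.
> 3. $\hat w=(\hat p,\hat v)\gets W(S[w],\lambda^+)$.
> 4. Return $S^+=S[\hat w]$ and $\lambda^+$.

We next describe the backtracking test. Let $\tilde z=(\tilde x,\tilde y)$ and $\hat z=(\hat x,\hat y)$ be the query points of $S[w]$ and $S[\hat w]$. Let $\tilde\ell,\tilde u$ be the affine functions of $S[w]$. The points $p,v,\hat p,\hat v$ minimize, in this order,

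$$\begin{aligned}P_x&=\ell+f+\lambda d_X,& P_y&=-u+h+\lambda d_Y,\\ \tilde P_x&=\tilde\ell+f+\lambda^+d_X,& \tilde P_y&=-\tilde u+h+\lambda^+d_Y.\end{aligned}$$

Put $b_x=P_x(\hat p)-P_x(p)$, $b_y=P_y(\hat v)-P_y(v)$ and $b=b_x+b_y$. The convex functions

$$\begin{aligned}E_x(\zeta)&=\max_x\{\tilde P_x(\hat p)-\tilde P_x(x)+\langle\zeta,\hat p-x\rangle\},\\ E_y(\zeta)&=\max_y\{\tilde P_y(\hat v)-\tilde P_y(y)-\langle\zeta,\hat v-y\rangle\}\end{aligned}$$

measure the suboptimality of $\hat p$ or $\hat v$ after the slope of $\tilde\ell$ or $\tilde u$ changes by $\zeta$. Evaluating either one takes one proximal step. Finally, let

$$\begin{aligned}\zeta_x&=c\alpha[\nabla_x\Phi(\hat z)-\nabla_x\Phi(\tilde z)],&\zeta_{xx}&=c\alpha[\nabla_x\Phi(\hat x,\tilde y)-\nabla_x\Phi(\tilde z)],\\ \zeta_y&=c\beta[\nabla_y\Phi(\hat z)-\nabla_y\Phi(\tilde z)],&\zeta_{yy}&=c\beta[\nabla_y\Phi(\tilde x,\hat y)-\nabla_y\Phi(\tilde z)].\end{aligned}$$

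> **Algorithm 2: IPD**
>
> **Input:** $z_0\in Z$ and any $\bar\lambda>0$.
>
> **Initialization:** Let $\lambda_0$ be the first $\lambda\in\{\bar\lambda,2\bar\lambda,4\bar\lambda,\dots\}$ for which $z'=W(S_{z_0},\lambda)$ satisfies $\Theta(S_{z'},\lambda)\le-\frac\lambda2d(z')$. Set $S_0\gets S_{z'}$ and $M_x,M_y,M_{xy}\gets1$.
>
> **For** $k\ge0$:
>
> 1. Set $q\gets\big(4\max\{\sqrt{M_xM_y},M_{xy}\}\big)^{-1}$, $\ \tau\gets q\sqrt{M_y/M_x}$, $\ \sigma\gets q\sqrt{M_x/M_y}$.
> 2. $(S^+,\lambda^+)\gets\textbf{MainStep}(S_k,\lambda_k,\tau,\sigma)$.
> 3. If $E_x(\zeta_x)+E_y(\zeta_y)\le b/2$, *accept*: set $(S_{k+1},\lambda_{k+1})\gets(S^+,\lambda^+)$ and go to the next $k$.
> 4. Otherwise *reject*. If $E_x(2\zeta_{xx})>b_x/2$, double $M_x$. Else, if $E_y(2\zeta_{yy})>b_y/2$, double $M_y$. Else double $M_{xy}$. Return to line 1.

We write $\bar z_k=(\bar x_k,\bar y_k)$ for the point of $S_k$, and define

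$$Q(t)\triangleq\left(1+\frac{L_{xx}}{\mu+t}+\frac{L_{yy}}{\nu+t}+\frac{\Lambda^2}{(\mu+t)(\nu+t)}\right)^{1/2}.$$

**Theorem 2.1 (Main Result I).** *Under Assumption 1, IPD is well defined and $\lambda_0\le\max\{\bar\lambda,3L\}$. For all $K\ge1$ and $(x,y)\in Z$,*

$$\mathcal L(\bar x_K,y)-\mathcal L(x,\bar y_K)\le\lambda_K\,d(x,y),\qquad\text{and}\qquad K\le8\int_{\lambda_K}^{\lambda_0}Q(t)\,\frac{dt}t.\tag{2.6}$$

*The first $K$ iterations contain at most $3\log_2(2Q(\lambda_K))$ rejections in total. In particular:*

**(Part I.)** *For all $\mu,\nu\ge0$,*

$$\lambda_K\le\max\Big\{\lambda_0e^{-K/24},\ \ \frac{48^2(L_{xx}+L_{yy})}{K^2},\ \ \frac{24\Lambda}K\Big\}.$$

**(Part II.)** *If $\mu>0$, then for every $L_{yy}\ge0$,*

$$\lambda_K\le\max\Big\{\lambda_0\exp\Big(-\frac K{16\sqrt{1+L_{xx}/\mu}}\Big),\ \ \frac{32^2(L_{yy}+\Lambda^2/\mu)}{K^2}\Big\}.$$

*The symmetric bound holds if $\nu>0$.*

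**(Part III.)** *If $\mu,\nu>0$, then $\lambda_K\le\lambda_0\exp\big(-K/(8Q(0))\big)$.*

*Suppose in addition that a saddle point $z^\star$ exists, and let $R=\sqrt{2d(z^\star)}$. Then*

$$\|\bar z_K-z^\star\|\le3R,\qquad \mu\|\bar x_K-x^\star\|^2+\nu\|\bar y_K-y^\star\|^2\le\lambda_KR^2.$$

*In this case all the conclusions remain valid if the first inequality of (2.1) is assumed only for $\|y-y^\star\|\le3R$, and the second only for $\|x-x^\star\|\le3R$.*

*Proof.* See Section 3.2. ∎

**Remark 2.2 (Cost).** The maximizers in line 3 form $W(S^+,\lambda^+)$, which is reused in the next iteration. An accepted trial therefore costs two gradients and two proximal steps per block. A rejected trial costs at most one more of each. Only the slopes of $\ell$ and $u$ matter, so no values of $\Phi$ are needed. The norms are not used either, so the theorem holds for the best norms compatible with Definition 1.

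**Remark 2.3 (Optimality).** Consider Euclidean problems whose coupling is bilinear up to separable terms. On domains scaled to unit diameter, [17] gives the lower bounds $\Omega(L_{xx}/K^2+L_{xy}/K)$ and, for $\mu>0$, $\Omega(L_{xy}^2/(\mu K^2))$. For $\mu,\nu>0$, [22] gives the iteration lower bound

$$\Omega\Big(\sqrt{L_{xx}/\mu+L_{yy}/\nu+L_{xy}^2/(\mu\nu)}\,\log(1/\epsilon)\Big).$$

Apart from the transients, Parts I–III match these bounds whenever $L_{xx}L_{yy}=\mathcal O(L_{xy}^2)$. (The term $L_{yy}/K^2$ is already unavoidable in smooth concave maximization.) This covers the class defined by a single Lipschitz constant, and all couplings that are affine in one variable. When $L_{xx}L_{yy}\gg L_{xy}^2$, the Euclidean bounds of [20, 24] can be smaller than ours.

Smooth terms that are given separately from the coupling need not enter $\Lambda$.

**Corollary 2.4.** *Add $F(x)-H(y)$ to $\mathcal L$, where $F,H$ are convex and have $L_F$- and $L_H$-Lipschitz gradients. With the extension of the state given in Section 3.3, Theorem 2.1 holds with $L_{xx}$ and $L_{yy}$ replaced by $L_{xx}+2L_F$ and $L_{yy}+2L_H$ everywhere except in $\Lambda$.*

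The method is thus optimal for all bilinear problems as well. For general $\Phi$, it improves the bound of [8] by replacing $L_{xx}/\mu+L_{yy}/\nu$ with $\sqrt{(1+L_{xx}/\mu)(1+L_{yy}/\nu)}$.

### Strong convexity hidden in the coupling

In a Euclidean space, a known modulus of $\Phi$ can be moved into $f$ or $h$. An unknown one cannot, and we now treat that case.

**Assumption 2.** The norms are Euclidean, and neither $X$ nor $Y$ is a singleton. For all $(x,y)\in Z$, the functions $\mathcal L(\cdot,y)$ and $-\mathcal L(x,\cdot)$ have moduli $m_x>0$ and $m_y>0$.

For weights $\gamma=(\gamma_x,\gamma_y)$, write $\|z\|_\gamma^2=\gamma_x\|x\|^2+\gamma_y\|y\|^2$. Given a center $a=(a_x,a_y)$, the *working functions* are

$$f+\tfrac{\gamma_x}2\|\cdot-a_x\|^2\qquad\text{and}\qquad h+\tfrac{\gamma_y}2\|\cdot-a_y\|^2.$$

Computed with the working functions, $\Theta(S,0)$ equals

$$\Theta_{a,\gamma}(S)\triangleq\max_z\big\{\Gamma_S(z)-\tfrac12\|z-a\|_\gamma^2\big\}+\tfrac12\|\bar z-a\|_\gamma^2,$$

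where $\Gamma_S$ still refers to the original $f,h$. Condition (2.3) does not involve $f$ or $h$, so a state remains valid when $a$ or $\gamma$ changes. This gives a proximal point scheme [18] that never discards its state.

To initialize the weights, pick any $x'\in X\setminus\{x_0\}$ and set

$$\gamma_x^0=\frac{4\big[\mathcal L(x_0,y_0)+\mathcal L(x',y_0)-2\mathcal L(\frac{x_0+x'}2,y_0)\big]}{\|x'-x_0\|^2}\ \ge\ m_x.$$

Define $\gamma_y^0\ge m_y$ in the same way from $-\mathcal L(x_0,\cdot)$.

> **Algorithm 3: IPD with recentering**
>
> Set $S\gets S_{z_0}$, $a\gets z_0$, $\gamma\gets\gamma^0$, $V\gets V_0\triangleq\Theta_{a,\gamma}(S)$ and $M_x,M_y,M_{xy}\gets1$. **While** $V>0$:
>
> 1. Update $S$ and $M_x,M_y,M_{xy}$ by one iteration (lines 1–4) of Algorithm 2, using the working functions and $\lambda=0$.
> 2. If $\Theta_{a,\gamma}(S)\le V/32$, *recenter*:
>    - If $\|\bar z-a\|_\gamma^2>V/2$, halve the weight of a block that contributes at least half of this squared norm.
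>    - Set $a\gets\bar z$, and then $V\gets\Theta_{a,\gamma}(S)$.

This variant uses values of $\Phi$ as well as gradients.

**Theorem 2.5 (Main Result II).** *Under Assumptions 1 and 2, let*

$$Q_m=\Big(1+\frac{L_{xx}}{m_x}+\frac{L_{yy}}{m_y}+\frac{\Lambda^2}{m_xm_y}\Big)^{1/2},\qquad\chi=\max\Big\{\frac{\gamma_x^0}{m_x},\frac{\gamma_y^0}{m_y}\Big\}.$$

*For every $\epsilon>0$, the center of Algorithm 3 satisfies $\sup_y\mathcal L(a_x,y)-\inf_x\mathcal L(x,a_y)\le\epsilon$ after*

$$\mathcal O\big(Q_m\log(2\chi+V_0/\epsilon)\big)$$

*oracle calls and proximal steps, rejections included. The implied constant is absolute.*

*Proof.* See Section 3.4. ∎

## 3. Methodology

We first show that the update (2.5) contracts $\Gamma$ at the point $w$ used to form it. This requires no Lipschitz bound. Smoothness is needed only to ensure that $\hat w$ nearly maximizes the updated model.

### 3.1. Auxiliary Results

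**Lemma 3.1.** *For every state $S$ and every $w\in Z$, the triple $S[w]$ is a state, and*

$$\Gamma_{S[w]}(w)\le(1-q)\,\Gamma_S(w).$$

*Proof.* Write $w=(p,v)$ and $S[w]=(\bar z^+,\ell^+,u^+)$. Let $z'=(x',y')$ be the query point. Since $q=c\alpha\beta$,

$$\bar y^+=(1-c\alpha)\bar y+c\alpha y',\qquad\bar x^+=(1-c\beta)\bar x+c\beta x'.$$

Convexity in $x$ and then concavity in $y$ give

$$\ell^+(x)\le(1-c\alpha)\Phi(x,\bar y)+c\alpha\,\Phi(x,y')\le\Phi(x,\bar y^+).$$

In the same way, $u^+(y)\ge\Phi(\bar x^+,y)$. Hence $S[w]$ is a state.

Convexity of $r$ gives $r(\bar z^+)-r(w)\le(1-q)(r(\bar z)-r(w))$. It remains to prove

$$u^+(v)-\ell^+(p)\le(1-q)\big(u(v)-\ell(p)\big).\tag{3.1}$$

*Case $\alpha=1$.* Here $x'=p$ and $q=c\beta$. By concavity and (2.3), $u_{z'}(\bar y)\ge\Phi(p,\bar y)\ge\ell(p)$. Since $u_{z'}$ is affine,

$$\ell_{z'}(p)=\Phi(z')=(1-\beta)u_{z'}(\bar y)+\beta u_{z'}(v)\ge(1-\beta)\ell(p)+\beta u_{z'}(v).$$

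Therefore

$$\ell^+(p)=(1-c)\ell(p)+c\,\ell_{z'}(p)\ge(1-q)\ell(p)+q\,u_{z'}(v).$$

Also $u^+(v)=(1-q)u(v)+q\,u_{z'}(v)$. Subtraction gives (3.1).

*Case $\beta=1$.* Here $y'=v$, $q=c\alpha$ and $\ell_{z'}(\bar x)\le\Phi(\bar x,v)\le u(v)$. Thus

$$u_{z'}(v)=\Phi(z')=(1-\alpha)\ell_{z'}(\bar x)+\alpha\ell_{z'}(p)\le(1-\alpha)u(v)+\alpha\ell_{z'}(p).$$

It follows that $u^+(v)\le(1-q)u(v)+q\,\ell_{z'}(p)$. Since $\ell^+(p)=(1-q)\ell(p)+q\,\ell_{z'}(p)$, we again obtain (3.1). ∎

**Lemma 3.2.** *Every accepted trial satisfies*

$$\Theta(S^+,\lambda^+)\le(1-q)\,\Theta(S,\lambda)-b/4.$$

*Proof.* The slopes of the affine functions in $S^+$ differ from those in $S[w]$ by $\zeta_x$ and $\zeta_y$. By the definition of $E_x$ and $E_y$,

$$\Theta(S^+,\lambda^+)=\Gamma_{S^+}(\hat w)-\lambda^+d(\hat w)+E_x(\zeta_x)+E_y(\zeta_y).$$

Apply Lemma 3.1 at $\hat w$, and use $\lambda^+=(1-q)\lambda$ and the definition of $b$:

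$$\Gamma_{S^+}(\hat w)-\lambda^+d(\hat w)\le(1-q)\big[\Gamma_S(\hat w)-\lambda d(\hat w)\big]=(1-q)\big[\Theta(S,\lambda)-b\big].$$

The claim follows from the acceptance test, because $b\ge0$ and $q\le\frac14$. ∎

Define the three condition numbers

$$\kappa_x=\frac{L_{xx}}{\mu+\lambda},\qquad\kappa_y=\frac{L_{yy}}{\nu+\lambda},\qquad\kappa_{xy}=\frac{L_{xy}}{\sqrt{(\mu+\lambda)(\nu+\lambda)}}.$$

They satisfy $Q(\lambda)^2=(1+\kappa_x)(1+\kappa_y)+\kappa_{xy}^2$.

**Lemma 3.3.** *Line 4 doubles $M_x$, $M_y$ or $M_{xy}$ only if that estimate is smaller than $\kappa_x$, $\kappa_y$ or $\kappa_{xy}$, respectively.*

*Proof.* Line 1 ensures that $\tau\le1/(4M_x)$, $\sigma\le1/(4M_y)$ and $q\le1/(4M_{xy})$. Put

$$\xi=\sqrt{\mu+\lambda}\,\|\hat p-p\|,\qquad\eta=\sqrt{\nu+\lambda}\,\|\hat v-v\|.$$

Lemma A.1 gives $\xi^2\le2b_x$ and $\eta^2\le2b_y$. Since $\lambda^+\ge\frac34\lambda$, it also gives

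$$E_x(2\zeta)\le\frac83\,\frac{\|\zeta\|_*^2}{\mu+\lambda},\qquad E_y(2\zeta)\le\frac83\,\frac{\|\zeta\|_*^2}{\nu+\lambda}.\tag{3.2}$$

By (2.5), $\hat x-\tilde x=\alpha(\hat p-p)$ and $\hat y-\tilde y=\beta(\hat v-v)$. Recall that $c\alpha^2=\tau$, $c\beta^2=\sigma$ and $c\alpha\beta=q$. Then (2.1) and (2.2) yield

$$\begin{aligned}\frac{\|\zeta_{xx}\|_*}{\sqrt{\mu+\lambda}}&\le\tau\kappa_x\xi,&\frac{\|\zeta_x-\zeta_{xx}\|_*}{\sqrt{\mu+\lambda}}&\le q\kappa_{xy}\eta,\\ \frac{\|\zeta_{yy}\|_*}{\sqrt{\nu+\lambda}}&\le\sigma\kappa_y\eta,&\frac{\|\zeta_y-\zeta_{yy}\|_*}{\sqrt{\nu+\lambda}}&\le q\kappa_{xy}\xi.\end{aligned}$$

Combine these bounds with (3.2). As $\frac83\cdot\frac1{16}\cdot2=\frac13<\frac12$, we obtain three implications:

- (i) If $M_x\ge\kappa_x$, then $E_x(2\zeta_{xx})\le b_x/2$.
- (ii) If $M_y\ge\kappa_y$, then $E_y(2\zeta_{yy})\le b_y/2$.
- (iii) If $M_{xy}\ge\kappa_{xy}$, then $E_x(2(\zeta_x-\zeta_{xx}))+E_y(2(\zeta_y-\zeta_{yy}))\le b/2$.

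The first two prove the claim for $M_x$ and $M_y$. If $M_{xy}$ is doubled, then the conclusions of (i) and (ii) hold by line 4. Suppose the conclusion of (iii) held too. Convexity of $E_x$ and $E_y$ would then give

$$E_x(\zeta_x)+E_y(\zeta_y)\le\tfrac12\big(\tfrac b2+\tfrac b2\big)=\tfrac b2,$$

and the trial would have been accepted. Hence $M_{xy}<\kappa_{xy}$. ∎

**Lemma 3.4.** *Every trial made at a value $\lambda$ has $q\ge1/(8Q(\lambda))$. At most $3\log_2(2Q(\lambda))$ rejections precede it.*

*Proof.* The value of $\lambda$ never increases, so the condition numbers never decrease. By Lemma 3.3, each estimate is at most the larger of 1 and twice its current condition number. Therefore

$$M_xM_y\le4(1+\kappa_x)(1+\kappa_y)\le4Q(\lambda)^2,\qquad M_{xy}\le2Q(\lambda).$$

The first claim follows from line 1. The second follows because the number of rejections so far is $\log_2(M_xM_yM_{xy})$. ∎

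### 3.2. Proof of Theorem 2.1

#### 3.2.1. Rate Analysis

Consider the initialization. The point $z'$ minimizes $\lambda d-\Gamma_{S_{z_0}}$, which has modulus $\lambda$. The difference $\Gamma_{S_{z'}}-\Gamma_{S_{z_0}}$ is affine, and by (2.1) and (2.2) its slope $\delta$ satisfies

$$\|\delta\|_*^2\le L^2\|z'-z_0\|^2\le2L^2d(z').$$

Since $\Gamma_{S_{z'}}(z')=0$, Lemma A.1 gives

$$\Theta(S_{z'},\lambda)\le-\lambda d(z')+\frac{\|\delta\|_*^2}{2\lambda}\le-\Big(\lambda-\frac{L^2}\lambda\Big)d(z').$$

The test passes once $\lambda\ge\sqrt2L$. Thus $\lambda_0\le\max\{\bar\lambda,3L\}$ and $\Theta(S_0,\lambda_0)\le0$.

By Lemma 3.4, every iteration terminates and the stated bound on rejections holds. By Lemma 3.2 and induction, $\Theta(S_k,\lambda_k)\le0$ for all $k$. Together with (2.4), this proves the first inequality of (2.6).

Let $q_k$ be the accepted value of $q$ in iteration $k$. Since $Q$ is nonincreasing,

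$$\int_{\lambda_{k+1}}^{\lambda_k}Q(t)\frac{dt}t\ge Q(\lambda_k)\ln\frac1{1-q_k}\ge Q(\lambda_k)\,q_k\ge\frac18.$$

Summing over $k<K$ proves the second inequality of (2.6).

For Part I, use $Q(t)\le1+\sqrt{(L_{xx}+L_{yy})/t}+\Lambda/t$ to get

$$\frac K8\le\ln\frac{\lambda_0}{\lambda_K}+2\sqrt{\frac{L_{xx}+L_{yy}}{\lambda_K}}+\frac\Lambda{\lambda_K}.$$

One of the three terms is at least $K/24$, which gives the claim.

For Part II, use $Q(t)\le\sqrt{1+L_{xx}/\mu}+\sqrt{(L_{yy}+\Lambda^2/\mu)/t}$ to get

$$\frac K8\le\sqrt{1+\frac{L_{xx}}\mu}\,\ln\frac{\lambda_0}{\lambda_K}+2\sqrt{\frac{L_{yy}+\Lambda^2/\mu}{\lambda_K}}.$$

One of the two terms is at least $K/16$, which gives the claim. Part III follows from $Q(t)\le Q(0)$.

#### 3.2.2. Bounds on the Iterates

Let $z^\star$ be a saddle point. Lemma A.1 gives

$$\mathcal L(\bar x_K,y^\star)-\mathcal L(x^\star,\bar y_K)\ge\tfrac\mu2\|\bar x_K-x^\star\|^2+\tfrac\nu2\|\bar y_K-y^\star\|^2.$$

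Combined with (2.6), this proves the weighted distance bound.

The next argument uses only the acceptance tests, and no Lipschitz inequality. Let $w_k=W(S_k,\lambda_k)$, and let $\hat w_k$ be the point $\hat w$ of the accepted trial. By (2.4), $\Gamma_{S_k}(z^\star)\ge0$. Lemma A.1 therefore gives

$$0\ge\Theta(S_k,\lambda_k)\ge-\tfrac{\lambda_k}2R^2+\tfrac{\lambda_k}2\|w_k-z^\star\|^2.\tag{3.3}$$

Hence $\|w_k-z^\star\|\le R$. By Lemma 3.2 and (3.3) at index $k+1$,

$$\tfrac{\lambda_k}8\|\hat w_k-w_k\|^2\le\tfrac b4\le-\Theta(S_{k+1},\lambda_{k+1})\le\tfrac{\lambda_k}2R^2.$$

Hence $\|\hat w_k-z^\star\|\le3R$.

The initialization test and (3.3) give $d(\bar z_0)\le R^2$. Since $\|z_0-z^\star\|\le R$, we get $\|\bar z_0-z^\star\|\le(1+\sqrt2)R$. Each $\bar z_{k+1}$ is a convex combination of $\bar z_k$ and $\hat w_k$, so $\|\bar z_k-z^\star\|\le3R$ for all $k$.

In every trial of iteration $k$, accepted or not, each block of $\tilde z$ is a convex combination of the corresponding blocks of $\bar z_k$ and $w_k$. Thus $\|\tilde x-x^\star\|\le3R$ and $\|\tilde y-y^\star\|\le3R$. These bounds depend only on earlier accepted trials.

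The proofs above need the first inequality of (2.1) only for $y\in\{y_0,\tilde y\}$, and the second only for $x\in\{x_0,\tilde x\}$. The last assertion of the theorem follows by induction on $k$. ∎

### 3.3. Proof of Corollary 2.4

Let $\psi(z)=F(x)+H(y)$, and let $\psi_{z'}$ be the linearization of $\psi$ at $z'$. Extend the state by an affine function $\varphi\le\psi$, and add $\psi(\bar z)-\varphi(z)$ to $\Gamma_S(z)$. Then (2.4) holds for the enlarged objective.

In $S_{z'}$ take $\varphi=\psi_{z'}$. In $S[w]$ take $\varphi^+=(1-q)\varphi+q\,\psi_{\bar z^+}$. Then $\varphi^+\le\psi$, and

$$\psi(\bar z^+)-\varphi^+(w)=(1-q)\big[\psi_{\bar z^+}(\bar z)-\varphi(w)\big]\le(1-q)\big[\psi(\bar z)-\varphi(w)\big].$$

So Lemma 3.1 persists.

Include the two block components of the new affine function in $P_x,P_y,\tilde P_x,\tilde P_y$. Include the resulting slope changes in $\zeta_x,\zeta_y$, and leave $\zeta_{xx},\zeta_{yy}$ unchanged. Lemma 3.2 then holds as before. The added slope changes have norms at most $q^2L_F\|\hat p-p\|$ and $q^2L_H\|\hat v-v\|$.

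In Lemma 3.3, replace $\kappa_{xy}$ by

$$\kappa'=\max\Big\{\kappa_{xy},\ \sqrt{2L_F/(\mu+\lambda)},\ \sqrt{2L_H/(\nu+\lambda)}\Big\}.$$

If $M_{xy}\ge\kappa'$, the normalized norms of $\zeta_x-\zeta_{xx}$ and $\zeta_y-\zeta_{yy}$ are at most $\frac\eta4+\frac\xi{32}$ and $\frac\xi4+\frac\eta{32}$. By (3.2), the left side of (iii) is then at most $\frac83(\frac9{32})^2\cdot2b\le\frac b2$. So Lemma 3.3 persists.

The modified $Q(\lambda)$ is at least $\kappa'$, and the modified $L$ bounds the slope change in the initialization. The rest of the proof is unchanged. ∎

### 3.4. Proof of Theorem 2.5

Let $m=(m_x,m_y)$ and $A(z,z')=\mathcal L(x,y')-\mathcal L(x',y)$. Then $A(z,z')=-A(z',z)$, and $-A(z,\cdot)$ has modulus 1 in the norm $\|\cdot\|_m$.

*Step 1: $V$ controls the duality gap.* When $V$ is set, we have $\bar z=a$. So (2.4) gives

$$A(a,z)\le V+\tfrac12\|z-a\|_\gamma^2\qquad\forall z\in Z.\tag{3.4}$$

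The weights never increase, so $\|\cdot\|_\gamma^2\le\chi\|\cdot\|_m^2$. Apply (3.4) at $a+t(z-a)$ and use strong concavity:

$$tA(a,z)+\tfrac{t(1-t)}2\|z-a\|_m^2\le V+\tfrac{t^2\chi}2\|z-a\|_m^2.$$

Choosing $t=1/(1+\chi)$, and recalling that $\chi\ge1$, we obtain

$$\sup_zA(a,z)\le2\chi V.\tag{3.5}$$

In particular, if the algorithm stops, then $a$ is a saddle point.

*Step 2: estimates at a recentering.* Let $S,a,\gamma,V$ be the values just before a recentering. Let $w$ attain the maximum in $\Theta_{a,\gamma}(S)$. By Lemma A.1, for all $z\in Z$,

$$\begin{aligned}A(\bar z,z)\le\Gamma_S(z)&\le\tfrac V{32}+\tfrac12\|z-a\|_\gamma^2-\tfrac12\|\bar z-a\|_\gamma^2-\tfrac12\|z-w\|_\gamma^2\\ &=\tfrac V{32}-\tfrac12\|\bar z-w\|_\gamma^2+\langle w-a,\,z-\bar z\rangle_\gamma.\end{aligned}\tag{3.6}$$

Taking $z=\bar z$ gives $\|\bar z-w\|_\gamma\le\frac14\sqrt V$. Taking $z=a$ gives $A(a,\bar z)\ge\frac12\|\bar z-a\|_\gamma^2-\frac V{32}$. Strong concavity and (3.4) at the midpoint of $a$ and $\bar z$ give

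$$\tfrac12A(a,\bar z)+\tfrac18\|\bar z-a\|_m^2\le V+\tfrac18\|\bar z-a\|_\gamma^2.$$

Combining the last two inequalities, we get

$$\|\bar z-a\|_m^2+\|\bar z-a\|_\gamma^2\le9V.\tag{3.7}$$

*Step 3: each recentering halves $V$ or corrects a weight.* Let $\gamma'$ be the new weights. The new value of $V$ is

$$V'=\max_z\big\{\Gamma_S(z)-\tfrac12\|z-\bar z\|_{\gamma'}^2\big\}.$$

Suppose no weight is halved. Then $\|w-a\|_\gamma\le(\frac1{\sqrt2}+\frac14)\sqrt V$, and (3.6) gives

$$V'\le\tfrac V{32}+\tfrac12\|w-a\|_\gamma^2\le\tfrac V2.$$

Suppose instead that a weight is halved, say $\gamma_x$. Then $\gamma'\ge\gamma/2$, and (3.7) gives $\|w-a\|_\gamma\le\frac{13}4\sqrt V$. By (3.6),

$$V'\le\tfrac V{32}+\|w-a\|_\gamma^2\le16V.$$

In this case $\gamma_x\|\bar x-a_x\|^2>V/4$, while $m_x\|\bar x-a_x\|^2\le9V$ by (3.7). Thus $\gamma_x>m_x/36$ before it is halved. The same reasoning applies to $\gamma_y$. Consequently, at all times,

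$$\gamma_x\ge m_x/72,\qquad\gamma_y\ge m_y/72.\tag{3.8}$$

*Step 4: counting.* By (3.8), the total number $J$ of halvings is at most $2\log_2(72\chi)$. After $n$ recenterings, Step 3 gives $V\le2^{5J-n}V_0$. By (3.5), the duality gap of the center is then at most $(72\chi)^{11}2^{-n}V_0$. Hence $\mathcal O(\log(2\chi+V_0/\epsilon))$ recenterings suffice.

By (3.8), the working functions always have moduli $m_x/72$ and $m_y/72$. Apply Lemmas 3.2–3.4 with these moduli and $\lambda=0$, so that $Q(0)\le72Q_m$. Every iteration then multiplies $\Theta_{a,\gamma}(S)\ge0$ by at most $1-1/(576Q_m)$. Consecutive recenterings are therefore at most $\lceil576Q_m\ln32\rceil$ iterations apart. The whole run contains at most $3\log_2(144Q_m)$ rejections. ∎

## 4. Application to Constrained Convex Optimization

Problem (1.2) corresponds to $\Phi(x,y)=g(x)+\langle G(x),y\rangle$, with $h$ the indicator function of the dual cone $\mathcal K^*$. Here $L_{yy}=0$. A global $L_{xx}$ usually does not exist, because the curvature of $\Phi(\cdot,y)$ grows with $\|y\|$. IPD nevertheless applies without modification.

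**Assumption 3.** The spaces are Euclidean and $\mathcal K$ is a closed convex cone. The function $f$ is proper, closed and convex with modulus $\mu\ge0$, and $g$ is convex with an $L_g$-Lipschitz gradient. The map $G$ is $\mathcal K$-convex and continuously differentiable. On $X$, its Jacobian is $L_G$-Lipschitz and has norm at most $C_G$. The Lagrangian has a saddle point $(x^\star,y^\star)$.

**Corollary 4.1.** *Under Assumption 3, run IPD with $y_0=0$ and $d(z)=\frac12\|z-z_0\|^2$. Let $R^2=\|x^\star-x_0\|^2+\|y^\star\|^2$ and $\bar L=L_g+4RL_G$. Then, for all $K\ge1$,*

$$|\rho(\bar x_K)-\rho(x^\star)|\le2R^2\lambda_K,\qquad\operatorname{dist}(G(\bar x_K),-\mathcal K)\le2R\lambda_K.$$

**(Part I.)** *For every $\mu\ge0$,*

$$\lambda_K\le\max\Big\{\lambda_0e^{-K/24},\ \ \frac{48^2\bar L}{K^2},\ \ \frac{24C_G}K\Big\}.$$

**(Part II.)** *If $\mu>0$,*

$$\lambda_K\le\max\Big\{\lambda_0\exp\Big(-\frac K{16\sqrt{1+\bar L/\mu}}\Big),\ \ \frac{32^2C_G^2}{\mu K^2}\Big\}.$$

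*Proof.* If $\|y-y^\star\|\le3R$, then $\|y\|\le4R$, so $\nabla_x\Phi(\cdot,y)$ is $\bar L$-Lipschitz. The last assertion of Theorem 2.1 therefore applies with $L_{xx}=\bar L$, $L_{yy}=0$ and $\Lambda=L_{xy}=C_G$. This proves the bounds on $\lambda_K$.

If $R=0$, then $\bar z_K=z^\star$ and we are done. Otherwise let $\delta=\operatorname{dist}(G(\bar x_K),-\mathcal K)$. By Moreau's decomposition, there is $n\in\mathcal K^*$ with $\|n\|\le1$ and $\langle G(\bar x_K),n\rangle=\delta$. The saddle point property gives

$$\mathcal L(x^\star,\bar y_K)\le\rho(x^\star)\le\mathcal L(\bar x_K,y^\star).$$

Now apply (2.6) at $(x^\star,y^\star+Rn)$:

$$R\delta\le\tfrac{\lambda_K}2\big(\|x^\star-x_0\|^2+(\|y^\star\|+R)^2\big)\le2R^2\lambda_K.$$

Applying (2.6) at $(x^\star,0)$ gives $\rho(\bar x_K)-\rho(x^\star)\le\frac12R^2\lambda_K$. Finally,

$$\rho(x^\star)-\rho(\bar x_K)\le\langle G(\bar x_K),y^\star\rangle\le\|y^\star\|\,\delta\le2R^2\lambda_K.\qquad∎$$

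In both parts, the curvature $\bar L$ is absent from the asymptotically dominant term. In the corresponding bounds of [7, Section 4], it appears in that term. Zhang and Lan [23] achieve this kind of separation with inner iterations on linearized constraints. IPD needs only values $G(x)$ and gradients of the Lagrangian, and none of $L_g,L_G,C_G,\mu,\|y^\star\|$.

## 5. Concluding remarks and future work

The restriction $L_{yy}=0$ in accelerated single-loop primal-dual methods can be removed. It is enough to query the worse-conditioned block at an interpolated point and to average the two models at different rates. The resulting one-step inequality can be checked at run time, so the problem constants need not be known.

Three questions remain open.

- When $L_{xx}L_{yy}\gg L_{xy}^2$, we do not know whether a method of this form can reach the block-wise optimal complexity of [24].
- Theorem 2.5 requires both hidden moduli to be positive. We have not proved an $\mathcal O(1/K^2)$ bound when a single unknown modulus is hidden in $\Phi$.
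- In a block with modulus zero, we prove that the iterates are bounded, but not that they converge.

The results here are theoretical. The absolute constants have not been optimized, and the practical performance of IPD remains to be tested.

## Appendix

**Lemma A.1.** *Let $\varphi$ be a proper closed convex function with modulus $s\ge0$ on a finite-dimensional normed space, and let $a$ minimize $\varphi$. Then*

$$\varphi(b)\ge\varphi(a)+\tfrac s2\|b-a\|^2\qquad\forall b.$$

*If $s>0$, a minimizer exists and is unique, and for every $\zeta$,*

$$0\le\max_b\{\varphi(a)-\varphi(b)+\langle\zeta,a-b\rangle\}\le\frac{\|\zeta\|_*^2}{2s}.$$

*Proof.* For $b\in\operatorname{dom}\varphi$ and $t\in(0,1)$,

$$\varphi(a)\le\varphi((1-t)a+tb)\le(1-t)\varphi(a)+t\varphi(b)-\tfrac s2t(1-t)\|a-b\|^2.$$

Rearrange, divide by $t$, and let $t\downarrow0$ to get the first inequality. For $s>0$ the function is coercive, so a minimizer exists, and the first inequality shows that it is unique. The expression being maximized vanishes at $b=a$. It is at most $\|\zeta\|_*\|a-b\|-\frac s2\|a-b\|^2\le\|\zeta\|_*^2/(2s)$. ∎
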